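\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Cost}{\mathcal{C}}
\newcommand{\dn}[2]{\|#1\|^{*}_{#2}}
\newcommand{\dq}[2]{\|#1\|^{*2}_{#2}}

\title{The exact price of momentum scaling under variance reduction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We minimize a non-convex sum of $m$ functions using a preconditioner that is a moving average with momentum $\beta$. Pasechnyuk, Gasnikov and Tak\'a\v{c} bounded the gradient in the preconditioner norm by the harmonic mean of the local Lipschitz constants, up to an accumulating error term. We obtain the harmonic-mean rate with no error term, on every run, for every $\beta\in(0,1]$ and for arbitrarily varying local constants. The expected number of component gradients per step is of order
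\[
\min\Big\{m,\ \frac{\sqrt m+\gamma m}{\log(2+\gamma\sqrt m)}\Big\},\qquad \gamma=\log(1/\beta).
\]
We prove a matching lower bound, for all $m$ and $\beta$, for randomized methods that take local steps and may query anywhere. Thus scaling keeps the $\sqrt m$ cost of variance reduction exactly when $1-\beta=O(m^{-1/2})$, and a fixed $\beta<1$ costs $\Theta(m/\log m)$. We also find the threshold on $\beta$ above which the original \texttt{Scaled L-SVRG} needs no error term.
\end{abstract}

\section{Literature review}

Adaptive methods such as Adam \cite{adam}, AdaHessian \cite{adahessian} and OASIS \cite{oasis} build their preconditioners from moving averages. For a non-convex sum of $m$ functions without scaling, the recursive gradient estimator \cite{sarah} gives the complexity $O(m+\sqrt mL\Delta/\eps^2)$ \cite{spider,page}, where $\Delta$ is the initial gap. This is optimal even if every component is $L$-smooth \cite{peng}. Variance reduction has been combined with fixed matrix step sizes \cite{detmarina} and with variable preconditioners under uniform spectral bounds \cite{sadiev,fort}. In particular, Sadiev et al.\ \cite{sadiev} obtain $O(m+\kappa\sqrt mL\Delta/\eps^2)$, where $\kappa$ is the ratio of the spectral bounds. In a fixed norm, normalized or clipped steps handle Lipschitz constants that vary in a controlled way \cite{reisizadeh,chen,mei}.

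Our starting point is Theorem~6 of Pasechnyuk, Gasnikov and Tak\'a\v{c} \cite{source}. It works in the norm of the current preconditioner $P_t$, where the local Lipschitz constants $L_t$ can be small. For a scaled version of L-SVRG \cite{lsvrg} with anchor points $y_t$, it states that
\begin{equation}\label{old}
\E\dq{\nabla f(\overline x_T)}{P_t}\le\frac{4}{\alpha p}\,\frac{\overline L_T}{T}\Big[\Delta+2\Gamma\sum_{t=2}^{T+1}L_t\,\E\big[(1-\beta_t)\|x_t-y_t\|_2^2\big]\Big].
\end{equation}
Here $\overline L_T$ is the harmonic mean of the $L_t$, $\Gamma$ bounds the Hessian estimates, $p$ governs the anchor updates and $\alpha$ is a constant. This bound has three weaknesses. The error term accumulates, and is controlled in \cite{source} by tying $1-\beta_t$ to $1/T$ or to a summable sequence. The proof needs $L_{t-1}/L_t$ to stay near one. Finally, its step size is proportional to the probability of computing a full gradient, so \eqref{old} asks for order $m\overline L_T\Delta/\eps^2$ component gradients, as many as gradient descent. The follow-up paper \cite{followup} relaxes the conditions on $\beta_t$ for SGD without variance reduction, and its non-convex bound has a noise floor.

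We remove the error term and the ratio condition and reduce the cost (Theorem~\ref{main}). We then show that the new cost is optimal (Theorem~\ref{lower}). The method uses the normalized steps of SPIDER \cite{spider}, to which we add a restart rule driven by the product of the $\beta_t$ and an acceptance test. The lower bound uses a chain in the manner of \cite{carmon}, and spreads each hidden direction over all components, an idea of Peng, Tang and Jia \cite{peng}. Its new ingredient is a preconditioner that varies along the chain. Logarithmic denominators like ours appear in \cite{hannah,peng} for linear convergence in a fixed norm.

\section{One-step effects}

Let $f=\frac1m\sum_{i=1}^mf_i$ with differentiable $f_i:\R^n\to\R$, and let $f(x_0)-\inf f\le\Delta$. One \emph{call} returns $f_i(x)$ and $\nabla f_i(x)$ for one pair $(i,x)$. For $P\succ0$ we write $\|h\|_P^2=\langle Ph,h\rangle$ and $\dq gP=\langle P^{-1}g,g\rangle$. The preconditioner starts from $P_0\succ0$ and follows
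\begin{equation}\label{momentum}
P_{t+1}=\beta_{t+1}P_t+(1-\beta_{t+1})d_{t+1},\qquad \beta_{t+1}\in(0,1],\quad d_{t+1}\succeq0 .
\end{equation}
For example, $d_t$ may be a truncated Hutchinson estimate of the Hessian diagonal. We regard $d_t$ as supplied to the method.

\begin{assumption}\label{smooth}
A number $L_t>0$ is available before step $t$, and the step $h_t=x_{t+1}-x_t$ satisfies
\begin{gather}
f(x_{t+1})\le f(x_t)+\langle\nabla f(x_t),h_t\rangle+\tfrac{L_t}2\|h_t\|_{P_t}^2,\label{A1}\\
\tfrac1m\textstyle\sum_i\dq{\nabla f_i(x_{t+1})-\nabla f_i(x_t)}{P_t}\le L_t^2\|h_t\|_{P_t}^2 .\label{A2}
\end{gather}
\end{assumption}

Inequality \eqref{A1} is the assumption stated in \cite{source}. The proof of \eqref{old} also uses a bound of the form \eqref{A2}, for the pair $x_t,y_t$. We require it for consecutive iterates instead. Both versions hold if the $f_i$ are $L_t$-smooth in $\|\cdot\|_{P_t}$ on a convex set containing these points. The quantities $\beta_t,d_t,L_t$ may be random and may depend on the whole past, including past samples. We write $\E_t$ for expectation given everything that precedes the sampling at step $t$.

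Since $P_{t+1}\succeq\beta_{t+1}P_t$, every vector $g$ satisfies
\begin{equation}\label{change}
\beta_{t+1}\dq g{P_{t+1}}\le\dq g{P_t}.
\end{equation}
This is the limiting case of \cite[Proposition~2]{source}. The primal norm has no such bound, because $d_{t+1}$ can be large, and the error term in \eqref{old} comes from the growth of $\|x_t-y_t\|_{P_t}$. We therefore carry only dual quantities from one step to the next.

To deal with variable $L_t$, fix a target accuracy $\eps>0$ and consider the step
\begin{equation}\label{step}
x_{t+1}=x_t-\frac{\eps}{2L_t}\,\frac{P_t^{-1}g_t}{\dn{g_t}{P_t}},\qquad
g_{t+1}=g_t+\frac1b\sum_{i\in I_t}\big(\nabla f_i(x_{t+1})-\nabla f_i(x_t)\big),
\end{equation}
where $I_t$ consists of $b$ independent uniform indices. Put $e_t=g_t-\nabla f(x_t)$.

\begin{proposition}\label{variance}
Under Assumption~\ref{smooth}, the step \eqref{step} satisfies $\E_te_{t+1}=e_t$ and
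\[
\E_t\dq{e_{t+1}-e_t}{P_t}\le\frac{\eps^2}{4b},\qquad
\E_t\big[\beta_{t+1}\dq{e_{t+1}}{P_{t+1}}\big]\le\dq{e_t}{P_t}+\frac{\eps^2}{4b}.
\]
\end{proposition}

\begin{proposition}[Descent lemma]\label{descent}
If in addition $\dn{g_t}{P_t}\ge3\eps/4$ and $\dn{e_t}{P_t}\le\eps/4$, then $f(x_{t+1})\le f(x_t)-\eps^2/(8L_t)$.
\end{proposition}

The constant $L_t$ enters the descent but not the variance. For this reason no relation between $L_t$ and $L_{t+1}$ will be needed for the step \eqref{step}.

\section{Cumulative effects}

Write $\overline L_T=T/\sum_{t<T}L_t^{-1}$. We first ask how much \eqref{change} gives for \texttt{Scaled L-SVRG} itself. That method starts from $y_0=x_0$, draws a uniform index $i_t$, and sets
\[
g_t=\nabla f_{i_t}(x_t)-\nabla f_{i_t}(y_t)+\nabla f(y_t),\qquad x_{t+1}=x_t-\eta_tP_t^{-1}g_t .
\]
Independently, it sets $y_{t+1}=y_t$ with probability $p\in(0,1)$ and $y_{t+1}=x_t$ otherwise.\footnote{This is the convention of the algorithm in \cite{source}. The proof of \eqref{old} uses $p$ for the complementary probability.}

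\begin{theorem}\label{svrg}
\emph{(i)} Let Assumption~\ref{smooth} hold, and let $\beta_{t+1}L_{t+1}\ge\lambda L_t$ for all $t$, where $p<\lambda\le1$. Then \texttt{Scaled L-SVRG} with $\eta_t=(\lambda-p)/(4L_t)$ satisfies
\[
\E\sum_{t\ge0}\frac1{L_t}\dq{\nabla f(x_t)}{P_t}\le\frac{8\Delta}{\lambda-p}.
\]
\emph{(ii)} Let $0<\beta<p$, $\eta\in(0,1)$ and $T\ge3$. There is a problem with $m=n=2$, $\Delta=1/2$, a strongly convex quadratic $f$, $P_0=I$ and diagonal $d_t=\nabla^2f$, on which the method with $\beta_t\equiv\beta$ and $\eta_t\equiv\eta$ satisfies Assumption~\ref{smooth} with $L_t\equiv2$, and yet
\[
\E\dq{\nabla f(x_{T-1})}{P_{T-1}}\ge\tfrac18\eta^4(p/\beta)^{T-2}.
\]
\end{theorem}

For deterministic $L_t$ and an index $t<T$ drawn with probability proportional to $1/L_t$, part (i) replaces the right side of \eqref{old} by $8\overline L_T\Delta/((\lambda-p)T)$. So for constant $L_t$ and $\beta_t$ the error term can be dropped when $\beta>p$. By part (ii), it cannot be dropped under Assumption~\ref{smooth} when $\beta<p$.

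To go further we change the method. Algorithm~\ref{alg} makes steps \eqref{step} in epochs. It ends an epoch early when the preconditioner may have shrunk by the factor $\theta$, and it discards an epoch that did not decrease $f$ enough. Assumption~\ref{smooth} is imposed on discarded steps too.

\begin{algorithm}[ht]
\caption{\texttt{Scaled SPIDER} with momentum restarts}\label{alg}
\begin{algorithmic}
\STATE \textbf{Data:} $\eps>0$, $\theta\in[\frac1{4m},\frac12]$, $x_0$, $P_0$
\STATE $\tau=\lceil\sqrt{m\theta}\,\rceil$, \ $b=\lceil8\tau/\theta\rceil$, \ $t=0$
\WHILE{$\dn{\nabla f(x_t)}{P_t}>\eps$}
\STATE $s=t$, \ $g_s=\nabla f(x_s)$, \ $\pi_s=1$
\REPEAT
\STATE Compute $x_{t+1},g_{t+1}$ by \eqref{step} and $P_{t+1}$ by \eqref{momentum}
\STATE $\pi_{t+1}=\beta_{t+1}\pi_t$, \ $t\leftarrow t+1$
\UNTIL{$t=s+\tau$ \ or \ $\pi_t<\theta$ \ or \ $\dn{g_t}{P_t}\le3\eps/4$}
\IF{$f(x_t)>f(x_s)-\frac{\eps^2}8\sum_{k=s}^{t-1}L_k^{-1}$}
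\STATE Discard the epoch: set $t\leftarrow s$ and return to $(x_s,P_s)$
\ENDIF
\ENDWHILE
\STATE \textbf{Output:} $x_t$
\end{algorithmic}
\end{algorithm}

We describe the preconditioner by two numbers $\beta\in(0,1]$ and $\kappa\in[1,\infty]$, such that for all $t$
\begin{equation}\label{class}
\beta_1\cdots\beta_t\ge\beta^t,\qquad\text{and, if }\kappa<\infty,\quad\mu I\preceq P_t\preceq\kappa\mu I\ \text{ for a fixed }\mu>0 .
\end{equation}
Only the geometric mean of the $\beta_t$ matters, and $\kappa=\infty$ is always allowed. Define
\begin{equation}\label{cost}
\boxed{\ \Cost=\min\Big\{m,\ \sqrt{m\kappa},\ \frac{\sqrt m+\gamma m}{\log(2+\gamma\sqrt m)}\Big\},\qquad\gamma=\log\frac1\beta .\ }
\end{equation}
The \emph{standard tuning} is $1/\theta=\min\{2+\gamma\sqrt m,\,4m\}$. If $\sqrt{m\kappa}$ is strictly the smallest entry in \eqref{cost}, we use the \emph{spectral tuning} instead: $\theta=1/(2\kappa)$, with the test $\pi_t<\theta$ omitted.

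\begin{theorem}\label{main}
Let Assumption~\ref{smooth} and \eqref{class} hold. Let $T\le\infty$ be the number of steps that Algorithm~\ref{alg}, tuned as above, does not discard.
\begin{enumerate}
\item[(i)] On every run, $\sum_{t<T}L_t^{-1}\le8\Delta/\eps^2$. Almost surely on the event $T<\infty$ the method stops, and if $T\ge1$ its output satisfies
\[
\dq{\nabla f(x_T)}{P_T}\le\eps^2\le\frac{8\,\overline L_T\,\Delta}{T}.
\]
\item[(ii)] The expected number of calls, including those in discarded epochs, is at most $147m+292\,\Cost\,\E T$.
\end{enumerate}
\end{theorem}

To compare with \eqref{old}, let the $L_t$ be deterministic, fix a horizon $T_0$ and take $\eps^2=8\overline L_{T_0}\Delta/T_0$. Part (i) gives $T\le T_0$. So with probability one the output satisfies \eqref{old} with no error term and with the constant $8$ in place of $4/(\alpha p)$. The expected cost is
\[
O\big(m+\Cost\,\overline L_{T_0}\Delta/\eps^2\big).
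\]
Part (i) also covers constants $L_t$ that depend on the random trajectory, as local constants normally do.

To compare with \cite{sadiev}, let $\kappa<\infty$ and let the $f_i$ be $L$-smooth in the Euclidean norm, so that we may take $L_t\le L/\mu$. Euclidean accuracy $\eps$ then costs $O(m+\Cost\kappa\mu\overline L_{T_0}\Delta/\eps^2)$. For $\gamma\le m^{-1/2}$ this is their bound with $L$ replaced by $\mu\overline L_{T_0}\le L$.

\section{Synthesis}

Theorem~\ref{main} favours $\beta$ close to one, but a preconditioner that moves too slowly makes $L_t$ large. We now give a setting in which both needs are met and $L_t$ is known in advance. Let the $f_i$ be $C^2$. Suppose that matrices $D(x)\succ0$ and a number $N\ge0$ satisfy, for all $x,y,h$,
\begin{gather}
\tfrac1m\textstyle\sum_i\dq{\nabla^2f_i(x)h}{D(x)}\le\|h\|_{D(x)}^2,\label{D1}\\
(1+r)^{-1}D(x)\preceq D(y)\preceq(1+r)D(x)\quad\text{if } r:=N\|y-x\|_{D(x)}\le1 .\label{D2}
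\end{gather}
Condition \eqref{D2} is the consequence of strong self-concordance \cite{rodomanov} that \cite{source} uses for the Hessian diagonal.

\begin{proposition}\label{tracking}
Let $P_0=D(x_0)$, $d_t=D(x_t)$ and $\beta_t\equiv\beta$ with $1-\beta\ge N\eps/2$. Then Algorithm~\ref{alg} run with $L_t\equiv3$ satisfies Assumption~\ref{smooth}, and $\frac12D(x_t)\preceq P_t\preceq2D(x_t)$ for all $t$.
\end{proposition}

By Theorem~\ref{main}, the method then keeps at most $24\Delta/\eps^2$ steps. If $N\eps\le m^{-1/2}$, the choice
\[
\beta=1-\frac1{2\sqrt m}
\]
gives $\dn{\nabla f(x_T)}{D(x_T)}\le\sqrt2\,\eps$ after $O(m+\sqrt m\Delta/\eps^2)$ expected calls. This choice depends only on the number of components.

\section{Worst-case effects}

We now show that \eqref{cost} cannot be improved, even when $L_t\equiv L$. A \emph{local method} is any randomized procedure of the following kind. At step $t$ it sees $P_t$ and makes any number of calls at arbitrary points of $\R^n$. These calls may also return $\nabla^2f_i$. It then stops, or returns to an earlier pair $(x_s,P_s)$, or moves to any point with
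\[
\|x_{t+1}-x_t\|_{P_t}\le\eps/L .
\]
A move is charged one call, for the update of the preconditioner. The method \emph{succeeds} if it stops with $\dn{\nabla f(x_t)}{P_t}\le\eps$. The limit on moves reflects that $P_t$ and $L_t$ describe $f$ only near $x_t$. If they described it globally, one could do all the work with $P_0$.

\begin{theorem}\label{lower}
There is a universal $c>0$ with the following property. Let $m\ge1$, $\beta\in(0,1]$, $\kappa\in[1,\infty]$ and $L\Delta\ge2\eps^2$. Consider all problems, in all dimensions, with gap at most $\Delta$, with $\beta_t\equiv\beta$, and with a rule for diagonal $d_t\succeq0$ such that, along every sequence of moves, \eqref{class} holds and
\begin{equation}\label{ball}
-LP_t\preceq\nabla^2f_i(y)\preceq LP_t\qquad\text{for all $i$ and all $y$ with }\|y-x_t\|_{P_t}\le\eps/L .
\end{equation}
If a local method makes at most $Q$ calls and succeeds with probability at least $2/3$ on each such problem, then
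\[
Q\ge c\,\big(m+\Cost\,L\Delta/\eps^2\big).
\]
\end{theorem}

Condition \eqref{ball} implies Assumption~\ref{smooth} with $L_t\equiv L$. Algorithm~\ref{alg} is a local method, and charging for its moves at most doubles its cost. When stopped at three times the bound on its expected cost, it succeeds with probability at least $2/3$. Hence the complexity of this class is $\Theta(m+\Cost L\Delta/\eps^2)$, with universal constants. Without spectral bounds, the cost per step is as follows.
\begin{center}
\begin{tabular}{l|cccc}
momentum & $1-\beta\lesssim m^{-1/2}$ & $2m^{-1/2}\le1-\beta\le\frac12$ & fixed $\beta<1$ & $\beta\le m^{-\Omega(1)}$\\[2pt]\hline
\rule{0pt}{20pt}order of $\Cost$ & $\sqrt m$ & $\dfrac{(1-\beta)m}{\log((1-\beta)\sqrt m)}$ & $\dfrac m{\log m}$ & $m$
\end{tabular}
\end{center}
For a fixed value such as $\beta=0.99$ and growing $m$, variance reduction therefore saves only a logarithmic factor over full gradients in the worst case. Clipping the spectrum of $P_t$ helps only through the entry $\sqrt{m\kappa}$.

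Theorem~\ref{lower} is a worst-case statement over the updates $d_t$. It does not exclude a lower cost for a particular update, such as the exact Hessian diagonal, on a smaller class of functions.

\begin{thebibliography}{99}\small
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184:71--120, 2020.
\bibitem{chen} Z. Chen, Y. Zhou, Y. Liang, Z. Lu. Generalized-smooth nonconvex optimization is as efficient as smooth nonconvex optimization. arXiv:2303.02854, 2023.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. \emph{NeurIPS}, 2018.
\bibitem{fort} G. Fort, E. Moulines. Stochastic variable metric proximal gradient with variance reduction for non-convex composite optimization. arXiv:2301.00631, 2023.
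\bibitem{hannah} R. Hannah, Y. Liu, D. O'Connor, W. Yin. Breaking the span assumption yields fast finite-sum minimization. arXiv:1805.07786, 2018.
\bibitem{oasis} M. Jahani, S. Rusakov, Z. Shi, P. Richt\'arik, M. W. Mahoney, M. Tak\'a\v{c}. Doubly adaptive scaled algorithm for machine learning using second-order information. arXiv:2109.05198, 2021.
\bibitem{adam} D. P. Kingma, J. Ba. Adam: A method for stochastic optimization. arXiv:1412.6980, 2014.
\bibitem{lsvrg} D. Kovalev, S. Horv\'ath, P. Richt\'arik. Don't jump through hoops and remove those loops: SVRG and Katyusha are better without the outer loop. \emph{ALT}, 2020.
\bibitem{detmarina} H. Li, A. Karagulyan, P. Richt\'arik. Variance reduced distributed non-convex optimization using matrix stepsizes. arXiv:2310.04614, 2023.
\bibitem{page} Z. Li, H. Bao, X. Zhang, P. Richt\'arik. PAGE: A simple and optimal probabilistic gradient estimator for nonconvex optimization. \emph{ICML}, 2021.
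\bibitem{mei} L. Mei, J. Zhang. Clipped stochastic gradient tracking for locally smooth functions. arXiv:2605.17027, 2026.
\bibitem{sarah} L. M. Nguyen, J. Liu, K. Scheinberg, M. Tak\'a\v{c}. SARAH: A novel method for machine learning problems using stochastic recursive gradient. \emph{ICML}, 2017.
\bibitem{source} D. A. Pasechnyuk, A. Gasnikov, M. Tak\'a\v{c}. Effects of momentum scaling for SGD. arXiv:2210.11869, 2022.
\bibitem{followup} D. A. Pasechnyuk, A. Gasnikov, M. Tak\'a\v{c}. Convergence analysis of stochastic gradient descent with adaptive preconditioning for non-convex and convex functions. arXiv:2308.14192, 2023.
\bibitem{peng} Y. Peng, Z. Tang, W. Jia. Dense weak hiding: Closing complexity gaps in nonconvex and PL finite-sum optimization under individual smoothness. arXiv:2609.00045, 2026.
\bibitem{reisizadeh} A. Reisizadeh, H. Li, S. Das, A. Jadbabaie. Variance-reduced clipping for non-convex optimization. arXiv:2303.00883, 2023.
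\bibitem{rodomanov} A. Rodomanov, Yu. Nesterov. Greedy quasi-Newton methods with explicit superlinear convergence. \emph{SIAM Journal on Optimization}, 31(1):785--811, 2021.
\bibitem{sadiev} A. Sadiev, A. Beznosikov, A. J. Almansoori, D. Kamzolov, R. Tappenden, M. Tak\'a\v{c}. Stochastic gradient methods with preconditioned updates. arXiv:2206.00285, 2022.
\bibitem{adahessian} Z. Yao, A. Gholami, S. Shen, M. Mustafa, K. Keutzer, M. W. Mahoney. AdaHessian: An adaptive second order optimizer for machine learning. \emph{AAAI}, 2021.
\end{thebibliography}

\appendix
\section{Omitted proofs}

\subsection{Proof of Proposition~\ref{variance}}

The point $x_{t+1}$ is determined before $I_t$ is drawn. Hence $e_{t+1}-e_t$ is an average of $b$ conditionally independent centred vectors. By \eqref{A2}, each has second moment at most $L_t^2\|h_t\|_{P_t}^2=\eps^2/4$ in the norm $\dn\cdot{P_t}$. This gives $\E_te_{t+1}=e_t$ and the first inequality, and therefore $\E_t\dq{e_{t+1}}{P_t}\le\dq{e_t}{P_t}+\eps^2/(4b)$. Now apply \eqref{change} with $g=e_{t+1}$. It holds on every outcome, so $\beta_{t+1}$ and $P_{t+1}$ may depend on $I_t$. \qed

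\subsection{Proof of Proposition~\ref{descent}}

By \eqref{A1} and the Cauchy--Schwarz inequality,
\[
f(x_{t+1})-f(x_t)\le-\frac\eps{2L_t}\big(\dn{g_t}{P_t}-\dn{e_t}{P_t}\big)+\frac{\eps^2}{8L_t}\le-\frac{\eps^2}{8L_t}. \tag*{\qed}
\]

\subsection{Proof of Theorem~\ref{svrg}}

(i) Put $\delta=\lambda-p$, $c=\delta/4$ and $M_t=L_tP_t$. Then $M_{t+1}\succeq\lambda M_t$ and $h_t=-cM_t^{-1}g_t$. Define
\[
G_t=\dq{\nabla f(x_t)}{M_t},\qquad S_t=\tfrac1m\textstyle\sum_i\dq{\nabla f_i(x_t)-\nabla f_i(y_t)}{M_t}.
\]
The estimator $g_t$ is unbiased with variance at most $S_t$, so $\E_t\|h_t\|_{M_t}^2\le c^2(G_t+S_t)$. By \eqref{A1},
\[
\E_tf(x_{t+1})\le f(x_t)-cG_t+\tfrac{c^2}2(G_t+S_t).
\]
Inequality \eqref{A2} reads $\frac1m\sum_i\dq{\nabla f_i(x_{t+1})-\nabla f_i(x_t)}{M_t}\le\|h_t\|_{M_t}^2$. In $S_{t+1}$ we pass from $M_{t+1}$ to $M_t$ and average over the two choices of $y_{t+1}$. When $y_{t+1}=y_t$ we use Young's inequality with parameter $\delta/(2p)$. This gives
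\[
\lambda\,\E_tS_{t+1}\le\Big(p+\frac\delta2\Big)S_t+\Big(1+\frac{2p^2}\delta\Big)\E_t\|h_t\|_{M_t}^2\le\Big(\lambda-\frac\delta2\Big)S_t+\frac\delta8(G_t+S_t),
\]
because $\delta+2p^2\le2$ and $2c^2/\delta=\delta/8$. For $V_t=f(x_t)-\inf f+(2c^2\lambda/\delta)S_t$ we obtain
\[
\E_tV_{t+1}\le V_t-cG_t+\tfrac34c^2(G_t+S_t)-c^2S_t\le V_t-\tfrac c2G_t .
\]
Since $V_t\ge0$ and $V_0\le\Delta$, summation gives $\E\sum_tG_t\le2\Delta/c$, which is the claim.

(ii) Write $x=(u,v)$, $x_0=(1,0)$ and $\nu=\beta^{T-2}$. Let $\varphi$ be smooth, with $\varphi=0$ on $(-\infty,1-\eta]$ and $\varphi(1)=\eta$. Take
\[
f_{1,2}(u,v)=\tfrac12u^2+\tfrac\nu2v^2\pm\varphi(u)v .
\]
Then $P_t=\operatorname{diag}(1,a_t)$ with $a_t=\nu+\beta^t(1-\nu)$. The first step gives $x_1=(1-\eta,0)$ and $y_1=x_0$. By induction, for $t\ge1$ we have $u_t=(1-\eta)^t$ and $\nabla f_i(x_t)=\nabla f(x_t)$. Moreover $g_t=\nabla f(x_t)\pm(0,\eta)$ with a fresh uniform sign if $y_t=x_0$, and $g_t=\nabla f(x_t)$ otherwise.

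Since $\nabla^2f\preceq P_t$, inequality \eqref{A1} holds for all $t$ and \eqref{A2} holds for $t\ge1$. For $t=0$ the left side of \eqref{A2} is $2\eta^2$ and the right side is $4\eta^2$.

Now let $t=T-2$, so that $a_{t+1}\le a_t\le2\nu$. The event $y_t=x_0$ has probability $p^{t-1}$. On it, $v_{t+1}$ has conditional variance $\eta^4/a_t^2\ge\eta^4/(4\nu^2)$. Finally, $\dq{\nabla f(x_{t+1})}{P_{t+1}}\ge\nu^2v_{t+1}^2/a_{t+1}\ge\nu v_{t+1}^2/2$. Its expectation is therefore at least $p^{t-1}\eta^4/(8\nu)$. \qed

\subsection{Proof of Theorem~\ref{main}}

Adding the acceptance tests of the kept epochs gives $\frac{\eps^2}8\sum_{t<T}L_t^{-1}\le\Delta$. Together with the stopping rule, this proves the inequalities in (i). It remains to count the epochs.

\emph{Good epochs.} Condition on the history at the start $s$ of an epoch. Put $Z_t=\pi_t\dq{e_t}{P_t}$ under the standard tuning, and $Z_t=\|e_t\|_2^2/(\kappa\mu)$ under the spectral tuning. In both cases $Z_s=0$, and Proposition~\ref{variance} gives
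\[
\E_tZ_{t+1}\le Z_t+\eps^2/(4b).
\]
In the first case we used $\pi_t\le1$, and in the second $\|g\|_2^2/(\kappa\mu)\le\dq g{P_t}$. So $Z_t+(s+\tau-t)\eps^2/(4b)$, stopped at the end of the epoch, is a non-negative supermartingale. Call the epoch \emph{good} if $Z_t\le\theta\eps^2/16$ at all its indices, including the last. By the maximal inequality, the epoch fails to be good with conditional probability at most $4\tau/(b\theta)\le1/2$.

In a good epoch we have $\dn{e_t}{P_t}\le\eps/4$ whenever $\pi_t\ge\theta$. Under the spectral tuning this holds at every index, since $\dq{e_t}{P_t}\le\kappa Z_t$. Thus Proposition~\ref{descent} applies to every step, and the epoch is kept. If the test on $g_t$ is the only reason that it ended, then $\dn{\nabla f(x_t)}{P_t}\le\eps$ and the method stops.

Let $E$ be the total number of epochs and $E_g$ the number of good ones. Whether the $j$-th epoch takes place is known before it starts, so $\E E\le2\,\E E_g$. By the conditional Borel--Cantelli lemma, $E=\infty$ almost surely implies $E_g=\infty$, and hence $T=\infty$. This completes (i).

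\emph{The number of good epochs.} We claim that $E_g\le1+2\Cost T/m$. Apart from a final one, each good epoch has length $\tau$ or ends with $\pi_t<\theta$. Under the spectral tuning only the first case occurs, so $E_g\le1+T/\tau\le1+T\sqrt{2\kappa/m}$, and the claim holds.

Under the standard tuning, $\sum_{t=1}^T\log(1/\beta_t)\le\gamma T$ gives
\[
E_g\le1+\frac T\tau+\frac{\gamma T}{\log(1/\theta)},\qquad\text{and trivially}\qquad E_g\le T .
\]
Put $a=\gamma\sqrt m$ and note that $\sqrt{2+a}\le(2+a)/\log(2+a)$. If $2+a\le4m$, then
\[
\frac m\tau+\frac{\gamma m}{\log(1/\theta)}\le\sqrt m\Big(\sqrt{2+a}+\frac a{\log(2+a)}\Big)\le\frac{2\sqrt m\,(1+a)}{\log(2+a)},
\]
and the two bounds on $E_g$ give the claim. If $2+a>4m$, the last entry of \eqref{cost} is at least $\frac12\sqrt{m(2+a)}>m$. Then $\Cost=m$, and $E_g\le T$ suffices.

\emph{The cost.} Since $\sqrt{m\theta}\ge1/2$, we have $\tau\le2\sqrt{m\theta}$. Also $b\le9\tau/\theta$. An epoch therefore uses at most $2b\tau\le72m$ calls for its steps, and $m$ calls for $f$ and $\nabla f$ at its end point. With the $m$ calls at $x_0$, the expected total is at most $m+146m(1+2\Cost\,\E T/m)$. \qed

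\subsection{Proof of Proposition~\ref{tracking}}

Put $q=1-\beta$ and $D_t=D(x_t)$, and suppose that $\frac12D_t\preceq P_t\preceq2D_t$. Since $\|h_t\|_{P_t}=\eps/6$, we have $N\|h_t\|_{D_t}\le\sqrt2N\eps/6\le q/2$. By \eqref{D2}, $(1-q/2)D_{t+1}\preceq D_t\preceq(1+q/2)D_{t+1}$. The bounds on $P_{t+1}$ now follow from \eqref{momentum} and
\[
\tfrac12(1-q)(1-\tfrac q2)+q\ge\tfrac12,\qquad2(1-q)(1+\tfrac q2)+q\le2 .
\]
For $y\in[x_t,x_{t+1}]$, condition \eqref{D2} gives $D(y)\preceq\frac32D_t\preceq3P_t$. So \eqref{D1} yields $\frac1m\sum_i\dq{\nabla^2f_i(y)h_t}{P_t}\le9\|h_t\|_{P_t}^2$. Integration along the segment and Jensen's inequality give \eqref{A1} and \eqref{A2} with $L_t=3$. \qed

\subsection{Proof of Theorem~\ref{lower}}

Replacing $(P_t,\eps)$ by $(LP_t,\eps/\sqrt L)$, we may assume that $L=1$. Below, $C$ denotes universal constants that may change from line to line, and $C_1,C_2,\dots$ are fixed universal constants.

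The hard function is a chain of $K$ blocks, and finding the way through each block takes $\Omega(m)$ calls. In each block the component gradients are about $\sqrt m$ times larger than their mean. They are switched on while the preconditioner is large on that block, so switching them on uses little of the gap $\Delta$. The preconditioner then shrinks as fast as \eqref{momentum} allows.

\paragraph{Construction.}
Fix a smooth non-decreasing $\psi$ with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Fix a smooth $\chi:\R\to[0,1]$ with $\chi=1$ on $[1,2]$ and $\chi=0$ outside $(\frac12,3)$. Take parameters $1\le\ell\le A\le\sqrt m$, and let $B=C_1A$, where $C_1\ge1$ is fixed in Lemma~\ref{grad}. For $\omega\in[0,1]$ and $Y\ge1$ put
\begin{gather*}
W(\omega,Y)=\frac1{1-\omega+\omega/Y}\in[1,Y],\\
\Pi(z,Y)=\int_z^\infty\big(W(\chi(s),Y)-1\big)\,ds,\qquad
U(r)=\int_0^r\big(W(\psi(s-9),B)-1\big)\,ds .
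\end{gather*}
Differentiation gives
\begin{equation}\label{W}
0\le W_\omega\le W^2,\qquad0\le W_Y=\omega W^2/Y^2\le1,\qquad|W_{YY}|\le2 .
\end{equation}
For $y\in\R^k$ let $\rho(y)=(1-\psi(\|y\|-10))\,y$, where $\|\cdot\|$ is the Euclidean norm. Then $\rho(y)=y$ for $\|y\|\le11$, and $\|\rho\|\le12$ everywhere. The first two derivatives of $\rho$ are bounded independently of $k$.

Write $x=(x^1,\dots,x^K)\in(\R^k)^K$ with $k>m$, and let $x_0=0$. For each $j$ take an orthonormal frame $\xi_{j1},\dots,\xi_{jm}$ in $\R^k$, and let $u_j=m^{-1/2}\sum_i\xi_{ji}$, a unit vector. Define
\[
\zeta_{ji}=\langle\xi_{ji},\rho(x^j)\rangle,\qquad z_j=\langle u_j,\rho(x^j)\rangle,\qquad Y_j=\sqrt{1+A^2\|\rho(x^j)\|^2}\le13A,
\]
with the conventions $z_0=5$ and $Y_{K+1}=1$. The unscaled components are
\[
F_i(x)=\sum_{j=1}^K\Big[U(\|x^j\|)+\Pi(z_j,Y_{j+1})+\Pi(z_j-3,\ell)-\psi(z_{j-1})\big(12+\sqrt m\,\zeta_{ji}\big)\Big].
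\]
Their mean $F$ is the same expression with $z_j$ in place of $\sqrt m\,\zeta_{ji}$. The unscaled preconditioner $\Sigma(x)$ equals $\sigma_j^2I$ on block $j$, where $\sigma_j=w_{j1}+w_{j2}+w_{j3}+v_j$ and
\begin{gather*}
w_{j1}=W(\chi(z_j),Y_{j+1}),\qquad w_{j2}=W(\chi(z_j-3),\ell),\\
w_{j3}=W(\psi(\|x^j\|-9),B),\qquad v_j=A^{1-\psi(z_{j-1}-3)} .
\end{gather*}
Note that $4\le\sigma_j\le B+15A=:C_2A$.

\begin{lemma}\label{grad}
We have $F(0)-\inf F\le27K\ell$. If $C_1$ is large enough, then $\dn{\nabla F(x)}{\Sigma(x)}\ge1/8$ whenever $z_K<5$.
\end{lemma}

\begin{proof}
Since $0\le\Pi(z,Y)\le3(Y-1)$ and $U\ge0$, we have $F(0)\le3K\ell$ and $F\ge-24K$.

Let $j\ge1$ be the least index with $z_j<5$. Then $z_{j-1}\ge5$, so $\psi(z_{j-1})=1$, $v_j=1$ and $\Pi(z_{j-1},\cdot)\equiv0$. The gradient in block $j$ is therefore
\[
\nabla_jF=R\,\frac{x^j}{\|x^j\|}-\Lambda\nabla z_j,\qquad R=w_{j3}-1,\qquad\Lambda=w_{j1}+w_{j2}-1+\psi'(z_j)(12+z_{j+1}).
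\]
The first term is zero for $\|x^j\|\le10$, and the last term of $\Lambda$ is absent if $j=K$. We have $w_{j1}+w_{j2}-1\le\Lambda\le CA$.

Suppose that $\|x^j\|\le11$. Then $\nabla z_j=u_j$. If $R>0$, then $\|x^j\|>10$, and so $\langle u_j,x^j\rangle/\|x^j\|\le1/2$. Hence $\|\nabla_jF\|^2\ge R^2+\Lambda^2-R\Lambda\ge(R+\Lambda)^2/4$, which gives $\|\nabla_jF\|\ge(\sigma_j-3)/2\ge\sigma_j/8$.

Suppose that $\|x^j\|>11$. Then $R=B-1$, so $\|\nabla_jF\|\ge B-CA$ with $C$ independent of $C_1$. For large $C_1$ this is at least $(B+15A)/8\ge\sigma_j/8$.
\end{proof}

For the Hessians we use the weights $s_j=w_{j1}+w_{j2}+w_{j3}+A\cdot\mathbf 1\{z_{j-1}\le3\}\le\sigma_j$.

\begin{lemma}\label{hess}
For all $i,x,h$, we have $|\langle\nabla^2F_i(x)h,h\rangle|\le C_3\frac{\sqrt m}A\sum_js_j(x)^2\|h^j\|^2$.
\end{lemma}

\begin{proof}
Put $|h|_j=s_j\|h^j\|$ and $|h|_0=|h|_{K+1}=0$. Dots denote derivatives in the direction $h$. The bounds on $\rho$ give
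\[
|\dot z_j|+|\dot\zeta_{ji}|+|\dot Y_j|/A\le C\|h^j\|,\qquad|\ddot z_j|+|\ddot\zeta_{ji}|+|\ddot Y_j|/A^2\le C\|h^j\|^2 .
\]
By \eqref{W}, at $r=\|x^j\|$ we have $|U''|\le Cw_{j3}^2$ and $U'/r\le w_{j3}$. So the term $U(\|x^j\|)$ contributes at most $C|h|_j^2$. Again by \eqref{W}, at $(z_j,Y_{j+1})$,
\[
|\Pi_z|+|\Pi_{zz}|\le Cw_{j1}^2,\qquad|\Pi_Y|+|\Pi_{zY}|+|\Pi_{YY}|\le C\cdot\mathbf 1\{z_j\le3\}.
\]
If $j<K$ and $z_j\le3$, then $s_{j+1}\ge A$. So the term $\Pi(z_j,Y_{j+1})$ contributes at most $C(|h|_j^2+|h|_{j+1}^2)$. In the same way $\Pi(z_j-3,\ell)$ contributes at most $C|h|_j^2$, and $12\psi(z_{j-1})$ at most $C|h|_{j-1}^2$.

It remains to treat $\psi(z_{j-1})\zeta_{ji}$, whose second derivative is
\[
(\psi''\dot z_{j-1}^2+\psi'\ddot z_{j-1})\,\zeta_{ji}+2\psi'\dot z_{j-1}\dot\zeta_{ji}+\psi\,\ddot\zeta_{ji}.
\]
The first two terms vanish unless $z_{j-1}\in[1,2]$. In that case $s_{j-1}^2\ge w_{j-1,1}=Y_j\ge A|\zeta_{ji}|$ and $s_j\ge A$. The last term vanishes unless $\|x^j\|\ge11$, and then $s_j\ge B\ge A$. So the whole expression is at most $(C/A)(|h|_{j-1}^2+|h|_j^2)$ in absolute value. Multiply it by $\sqrt m$, sum over $j$, and use $\sqrt m/A\ge1$.
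\end{proof}

\begin{lemma}\label{vary}
There is a universal $r_0>0$ such that, if $\|y-x\|_{\Sigma(x)}\le r\le r_0$, then $s_j(y)\le2\sigma_j(x)$ for all $j$, and
\[
\Sigma(y)\succeq\exp\big(-C_4r(1+\ell^{-1}\log A)\big)\,\Sigma(x).
\]
\end{lemma}

\begin{proof}
We have $\|y^j-x^j\|\le r/\sigma_j(x)$. The reciprocals of $w_{j2}$ and $w_{j3}$ are $C$-Lipschitz in $x^j$. They therefore change by at most $Cr/\sigma_j(x)$, which is a relative change of at most $Cr$.

For $1/w_{j1}=1-\chi(z_j)+\chi(z_j)/Y_{j+1}$, move block $j+1$ first. This has an effect only if $j<K$ and $z_j(x)\le3$. Then $\sigma_{j+1}(x)\ge A$, so $Y_{j+1}\ge1$ changes by at most $Cr$, and the relative change of $1/w_{j1}$ is at most $Cr$. Moving block $j$ then changes $1/w_{j1}$ by at most $Cr/\sigma_j(x)$. Thus, for small $r_0$, the logarithms of $w_{j1},w_{j2},w_{j3}$ change by at most $Cr\le\log2$. This holds at every point of the segment $[x,y]$.

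For small $r_0$, the inequality $z_{j-1}(y)\le3$ implies $z_{j-1}(x)\le4$, and hence $v_j(x)=A$. This proves $s_j(y)\le2\sigma_j(x)$.

Finally, $v_1$ is constant, and for $j\ge2$ we have $v_j(y)=v_j(x)$ unless $z_{j-1}\in[4,5]$ somewhere on $[x,y]$. At such a point $w_{j-1,2}=\ell$, so $\sigma_{j-1}(x)\ge\ell/2$ and $\|y^{j-1}-x^{j-1}\|\le2r/\ell$. Hence $\log v_j$ changes by at most $Cr\ell^{-1}\log A$. All four summands of $\sigma_j$ are now controlled.
\end{proof}

\paragraph{Choice of parameters.}
Set
\[
A=\max\Big\{1,\ \min\Big\{\sqrt m,\ \gamma\sqrt m,\ \frac{\sqrt\kappa}{C_2}\Big\}\Big\},\qquad
\ell=1+\frac{A\log A}{\gamma\sqrt m},\qquad S=\frac{C_5\sqrt m}A,
\]
where $C_5=\max\{4C_3,2C_4,1/r_0\}$ and terms containing $\log A$ are read as zero if $A=1$. Then $1\le\ell\le1+\log A\le A$. If $A=1$, we replace $\Sigma$ by the constant matrix $C_2^2I$. In both cases, Lemma~\ref{grad} gives $\dn{\nabla F}\Sigma\ge c_0:=1/(2C_2)$ whenever $z_K<5$. Define
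\[
f_i=\alpha F_i,\qquad D=\alpha S\,\Sigma,\qquad\alpha=4S\eps^2/c_0^2 .
\]
Then
\begin{equation}\label{big}
\dn{\nabla f(x)}{D(x)}=\sqrt{\alpha/S}\;\dn{\nabla F(x)}{\Sigma(x)}\ge2\eps\qquad\text{whenever }z_K<5 .
\end{equation}

We check that $P_t=D(x_t)$ meets the conditions of the theorem. If $A=1$, take $d_t\equiv D$. Then \eqref{class} is trivial, and \eqref{ball} follows from Lemma~\ref{hess} and $s_j\le C_2$.

Let $A>1$, so that $A\le\gamma\sqrt m$ and $C_2A\le\sqrt\kappa$. The spectral bounds in \eqref{class} follow from $4\le\sigma_j\le C_2A$. If $\|y-x\|_{D(x)}\le\eps$, then $\|y-x\|_{\Sigma(x)}\le r:=1/S\le r_0$. Lemmas~\ref{hess} and~\ref{vary} give $\pm\nabla^2f_i(y)\preceq D(x)$, which is \eqref{ball}. Moreover $r\le\gamma/C_5$ and $r\ell^{-1}\log A\le\gamma/C_5$, so Lemma~\ref{vary} gives $D(y)\succeq\beta D(x)$. Hence
\[
d_{t+1}=\frac{D(x_{t+1})-\beta D(x_t)}{1-\beta}
\]
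is diagonal and positive semidefinite. With $P_0=D(0)$, the update \eqref{momentum} produces $P_t=D(x_t)$.

By Lemma~\ref{grad}, the gap of $f$ is at most $CK\eps^2(\sqrt m/A+\gamma^{-1}\log A)$. Put $H=\log(2+\gamma\sqrt m)/(\gamma+m^{-1/2})$, so that $m/\Cost=\max\{1,\sqrt{m/\kappa},H\}$. We have
\[
\frac{\sqrt m}A\le1+\min\Big\{\sqrt m,\frac1\gamma\Big\}+C_2\sqrt{\frac m\kappa}\le1+3H+C_2\sqrt{\frac m\kappa}.
\]
If $A>1$, then $\gamma>m^{-1/2}$, and so $\gamma^{-1}\log A\le2H$. The gap is therefore at most $C_6K\eps^2m/\Cost$. It is at most $\Delta$ for
\[
K=\Big\lfloor\frac{\Cost\Delta}{C_6m\eps^2}\Big\rfloor .
\]

\paragraph{Each block costs $\Omega(m)$ calls.}
Assume that $K\ge1$. Put $J=\lceil m/2304\rceil$ and suppose that $Q\le KJ$. Draw the $K$ frames independently and uniformly. We let every call at $x$ also return $D(x)$, and we treat a move as a call at the new point. The matrix $P_0=D(0)$ does not depend on the frames. The final point of the method is then either $0$ or the point of some call. Split the calls into $K$ consecutive stages of $J$ calls.

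Suppose that $z_l(x)<1/2$ for all $l\ge j$. Near $x$, the formulas for $F_i$ and $\Sigma$ do not change if all these $z_l$ are replaced by $0$. After this replacement they involve only the frames $1,\dots,j-1$ and the single vector $\xi_{ji}$. Consider the \emph{simulated} run in which every call of stage $j$ is answered by these reduced formulas. It agrees with the true run until, for some $j$, a call of stage $j$ has $z_l\ge1/2$ for some $l\ge j$.

We bound the probability of this event in the simulated run. Before a call of stage $j$, condition on the random bits of the method, on the frames $1,\dots,j-1$, and on the vectors $\xi_{ji}$ for the indices $i$ already used in this stage. There are at most $J-1$ such vectors. These data determine the next call $(i,x)$. Each index was chosen as a function of data revealed before it. So, by induction on the calls, the remaining vectors of frame $j$ form a uniform orthonormal system in the orthogonal complement of the revealed ones, and the later frames are independent and uniform.

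The revealed vectors contribute at most $12\sqrt{(J-1)/m}<1/4$ to $z_j(x)$. The rest of $u_j$ has length at most one, and its direction is uniform in a subspace of dimension at least $k-m$. Its inner product with $\rho(x^j)$ has second moment at most $144/(k-m)$. By Chebyshev's inequality, $z_j(x)\ge1/2$ has conditional probability at most $2304/(k-m)$. The same bound holds for each $z_l$ with $l>j$.

Choose $k$ so that $2304K^2J/(k-m)\le1/3$. With probability at least $2/3$, the two runs agree and every call has $z_K<1/2$. By \eqref{big}, the method then fails. So for some choice of frames it succeeds with probability at most $1/3$, a contradiction. Therefore $Q>KJ\ge Km/2304$.

\paragraph{The additive term.}
Take $n=1$, $x_0=0$, $P_t\equiv1$ and $f_i(x)=x^2/2-2\eps\,m\,u\,x\cdot\mathbf 1\{i=i_*\}$, where $u\in\{-1,1\}$ and $i_*$ are independent and uniform. The gap is $2\eps^2\le\Delta$, and \eqref{ball} holds. Success means $|x-2\eps u|\le\eps$, and these sets are disjoint for the two signs. Until the index $i_*$ is used, the run agrees with the run on $f_i=x^2/2$, which is independent of $(u,i_*)$. The success probability is thus at most $1/2+Q/m$, so $Q\ge m/6$.

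The two bounds give $Q\ge(K+1)m/4608$ for every $K\ge0$. Since $K+1\ge\max\{1,\Cost\Delta/(C_6m\eps^2)\}$, the theorem follows. \qed

\end{document}
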